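# THE SPACE $\ell_1$ AND THE INTERIOR MAPPING THEOREM OF CLARKE AND POURCIAU

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fabian and Preiss extended the theorem of Clarke and Pourciau to reflexive Banach spaces. We show that their theorem is false in general Banach spaces and that the obstruction is $\ell_1$. Let $F$ be a Lipschitz mapping from an open ball of $X$ into $Y$ such that each $y^*\circ F$, $\|y^*\|=1$, increases at a fixed rate in some direction independent of the point. Then $F$ is open whenever $X$ does not contain $\ell_1$ or, more generally, is generated by a weakly precompact set. If a common direction is required for finite sets of functionals from a thin slice, then all such mappings into $Y$, from arbitrary $X$, are open if and only if $Y$ does not contain $\ell_1$. For mappings from $\ell_1(\kappa)$ into $C[0,1]$ the theorem holds exactly when $\kappa<\operatorname{cov}(\text{meagre})$; for $\kappa=\aleph_1$ it is thus independent of ZFC.

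**Key words:** Interior mapping theorem, Lipschitz mapping, Banach space not containing $\ell_1$, weakly precompact set, covering number of the meagre ideal.

**Classification:** 58C15, 49J53, 46B20, 03E17

---

**1. Introduction.** By the theorem of Graves [10], a continuously differentiable mapping with surjective derivative is open. In finite dimensions Clarke [5] and Pourciau [16] removed the differentiability: it suffices that the mapping be Lipschitz and that its generalized Jacobian consist of surjections. Fabian and Preiss carried this over to infinite dimensions, with a convex set of operators in the role of the Jacobian.

Throughout, $X$ and $Y$ are real Banach spaces, $B(x,r)$ and $\mathring B(x,r)$ are the closed and open balls, $U=\mathring B(x_0,r)\subset X$, and $\alpha>0$.

**Theorem 1** ([8]). Let $X$ and $Y$ be reflexive, let $F:U\to Y$, and let $\mathcal M\subset\mathcal L(X,Y)$ be a convex bounded set such that

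$$Fx-Fx'\in\mathcal M(x-x')\ \text{ for } x,x'\in U,\qquad L(B_X)\supset\alpha B_Y\ \text{ for } L\in\mathcal M. \tag{1}$$

Then

$$\mathring B(Fx_0,\alpha r)\subset F(U). \tag{2}$$

The hypotheses in [8] are formally weaker; see Remark 1. Reflexivity is used there twice. For a Lipschitz mapping $F:U\to Y$ and $h\in B_X$ put

$$D(h)=\overline{\operatorname{conv}}\,\{t^{-1}(F(x+th)-Fx):\ t>0,\ B(x,t)\subset U\}.$$

First, the reflexivity of $X$ serves to derive from (1) the following condition [8, Lemma 2].

$(A_\alpha)$ For every $y^*\in Y^*$ of norm one there is $h\in B_X$ such that $\langle y^*,v\rangle\ge\alpha$ for all $v\in D(h)$.

Without reflexivity, $(A_\alpha)$ has to replace (1) as the hypothesis. Indeed, the nonnegative function $Fx=\sup_n x_n$ on $c_0$ vanishes at $0$, yet it satisfies (1) with $\alpha=\frac14$ and $\mathcal M$ the $\frac12$-neighbourhood of the set of probability vectors in $\ell_1$. We say that the pair $(X,Y)$ has the *interior mapping property* if $(A_\alpha)$ implies (2) for every $\alpha$, every ball $U$ and every Lipschitz $F:U\to Y$.

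Second, the reflexivity of $Y$ provides a Fréchet differentiable norm, which turns a direction good for one functional into a direction of descent for $\|Fx-y\|$. The possibility of weakening this assumption is raised in [8, Remark 6]. The related results known to us require smoothness or the Asplund property of the spaces, some compactness of the approximation, or a chain rule for $\|Fx-y\|$; see Ioffe [12], Páles [15], Cibulka, Fabian and Ioffe [4], and Jaramillo, Lajara and Madiedo [14].

We show that smoothness can be replaced by the absence of $\ell_1$, and that it cannot simply be dropped. A bounded set is *weakly precompact* if it contains no sequence equivalent to the unit vector basis of $\ell_1$.

**Theorem 2.** Let $X$ not contain $\ell_1$ or, more generally, let $X$ be the closed linear span of a weakly precompact set. Then $(X,Y)$ has the interior mapping property for every $Y$.

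To treat arbitrary domains we consider the slices $S(e,\theta)=\{z\in B_{Y^*}:\langle z,e\rangle\ge\theta\}$ and a variant of $(A_\alpha)$.

$(B_\alpha)$ For every unit vector $e\in Y$ there is $\theta\in(0,1)$ such that to each finite set $\Phi\subset S(e,\theta)$ there corresponds $h\in B_X$ with $\langle z,v\rangle\ge\alpha$ for all $z\in\Phi$, $v\in D(h)$.

Up to an arbitrarily small decrease of $\alpha$, $(B_\alpha)$ implies $(A_\alpha)$ by the Bishop–Phelps theorem. The converse holds in the same sense when the norm of $Y$ is Fréchet differentiable, since thin slices then have small diameter.

**Theorem 3.** For a Banach space $Y$ the following are equivalent:

(i) $Y$ does not contain $\ell_1$;

(ii) for every $X$, $U$ and $\alpha$, each Lipschitz mapping $F:U\to Y$ satisfying $(B_\alpha)$ fulfils (2).

More precisely, if $Y$ contains $\ell_1$ and $\kappa=\max(\operatorname{dens}Y,2^{\aleph_0})$, then there is a Lipschitz mapping $F$ from the open unit ball $U$ of $\ell_1(\kappa)$ into $Y$ for which $F0$ is not an interior point of $F(U)$, although $F$ satisfies $(A_{1/2})$, $(B_{1/2})$, and (1) with $\alpha=\frac13$ and a convex bounded set $\mathcal M$.

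Thus Theorem 1 fails without reflexivity even if $(A_\alpha)$ is added to its hypotheses, and even for $Y=\ell_1$. We also determine how large the domain of a counterexample must be. Let $\kappa_0=\operatorname{cov}(\text{meagre})$ be the least number of nowhere dense sets covering the real line.

**Theorem 4.** a) If $Y$ is separable and $\operatorname{dens}X<\kappa_0$, then $(X,Y)$ has the interior mapping property.

b) The pair $(\ell_1(\kappa),C[0,1])$ has this property if and only if $\kappa<\kappa_0$.

c) There is a space $Y$ of density $\aleph_1$ such that $(\ell_1(\aleph_1),Y)$ does not have it.

The continuum hypothesis gives $\kappa_0=\aleph_1$, while Martin's axiom with $2^{\aleph_0}>\aleph_1$ gives $\kappa_0>\aleph_1$. Hence the interior mapping property of $(\ell_1(\aleph_1),C[0,1])$ is undecidable in ZFC.

In the proofs, descent is replaced by a walk with independent random steps which makes progress on average. This is in the spirit of Maurey's empirical method. Lemma 1 chooses the lengths of the steps so that the fluctuations are small. We apply it in $Y$ in Section 2 and in $X$ in Section 3. Section 4 contains the counterexamples.

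**2. Random steps and spaces not containing $\ell_1$.** We denote by $C$ a Lipschitz constant of $F$, and by $\varepsilon_j$ independent random signs, independent of all other random variables. We shall use three known facts.

- If $H$ is a weakly precompact subset of a Banach space $Z$, then the $H$-valued functions form a weakly precompact subset of $L_1(P;Z)$ for each probability $P$. This is the theorem of Bourgain, Maurey and Pisier; see [3], and also [18].
- If a function on a product $Q\times\Pi$ of convex sets is affine in each variable and continuous on the compact set $Q$, then $\min_Q\sup_\Pi=\sup_\Pi\min_Q$ [9].
- Independent bounded random vectors satisfy the symmetrization inequality $\mathbb E\|\sum(\zeta_j-\mathbb E\zeta_j)\|\le2\,\mathbb E\|\sum\varepsilon_j\zeta_j\|$.

All random vectors below take at most countably many values.

**Lemma 1.** Let $H$ be a weakly precompact subset of a Banach space $Z$, let $\Omega$ be a probability space, and let $\tau,\eta>0$. Consider the game in whose $j$-th round Player I names a number $t_j>0$ and Player II answers with a random vector $w_j:\Omega\to H$. Player I has a strategy which stops after finitely many rounds with

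$$\sum t_j=\tau\qquad\text{and}\qquad\mathbb E\Big\|\sum t_j\varepsilon_jw_j\Big\|\le\eta\tau .$$

The answers are the functions $w_j$, not their values. Thus the numbers $t_j$ and the length of the play are not random.

**Proof.** We begin with a combinatorial claim, modelled on the repeated averages of Argyros, Mercourakis and Tsarpalias [1]. By a *tree* we mean a nonempty set of finite sequences of possible answers which is closed under taking subsequences and has no infinite branch.

*Claim.* For each tree $\mathcal T$ and all $\tau,\delta>0$, Player I can stop after finitely many rounds with $\sum t_j=\tau$ and with $\sum_{j\in A}t_j\le\delta$ whenever $(w_j)_{j\in A}\in\mathcal T$.

For $(w)\in\mathcal T$, the set $\mathcal T_w=\{s:(w)^\frown s\in\mathcal T\}$ is a tree. We use induction on the rank $o(\mathcal T)=\sup_w(o(\mathcal T_w)+1)$. Note that the rank of a finite union of trees is the maximum of their ranks.

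If $o(\mathcal T)=0$, play $t_1=\tau$. Otherwise take an integer $N\ge2\tau/\delta$ and play $N$ successive blocks, each of total weight $\tau/N$. Before each block, form the union of $\{\emptyset\}$ and the trees $\mathcal T_w$, where $w$ runs through the earlier answers with $(w)\in\mathcal T$. This tree has rank smaller than $o(\mathcal T)$. Play the block by its strategy for the parameters $\tau/N$ and $\delta/2N$.

Let $(w_j)_{j\in A}\in\mathcal T$ have first term $w$. The part of $A$ in the block of this term has weight at most $\tau/N\le\delta/2$. Its part in any later block gives a member of $\mathcal T_w$ and so has weight at most $\delta/2N$. This proves the claim.

Now let $\mathcal T$ consist of the sequences $(w_1,\dots,w_n)$ such that

$$\mathbb E\Big\|\sum a_j\varepsilon_jw_j\Big\|\ge\frac\eta2\sum|a_j|\quad\text{for all real }a_j .$$

It has no infinite branch, because the functions $\varepsilon_jw_j$ take values in the weakly precompact set $H\cup(-H)$. Choose $b>0$ with $H\subset bB_Z$ and apply the claim with $\delta=\eta\tau/2b$.

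When the play is over, let $\varphi$ be a functional of norm at most one on $L_1(Z)$ which norms $\sum t_j\varepsilon_jw_j$. Put $A=\{j:\varphi(\varepsilon_jw_j)\ge\eta/2\}$. The expectation in the definition of $\mathcal T$ does not depend on the signs of the $a_j$, so $(w_j)_{j\in A}\in\mathcal T$. Hence $\sum t_j\varphi(\varepsilon_jw_j)\le b\delta+\eta\tau/2=\eta\tau$. ∎

For a nonempty convex weak\* compact set $K\subset B_{Y^*}$ put $q_K(y)=\min_{z\in K}\langle z,y\rangle$. This function is superadditive and $1$-Lipschitz. The next lemma is the usual first step in proofs of openness.

**Lemma 2.** Let $F:U\to Y$ be Lipschitz and let $y\in\mathring B(Fx_0,\alpha r)\setminus F(U)$. Then there are $x\in U$ and $\beta\in(0,\alpha)$ such that

$$\|y-F(x+u)\|\ge\|y-Fx\|-\beta\|u\|\quad\text{for all small }u. \tag{3}$$

If $e=(y-Fx)/\|y-Fx\|$, $\theta\in(0,1)$ and $K=S(e,\theta)$, then there is $\tau>0$ with $B(x,\tau)\subset U$ and

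$$q_K(F(x+u)-Fx)\le\beta\|u\|\quad\text{whenever }\|u\|\le\tau. \tag{4}$$

**Proof.** Choose $\beta\in(0,\alpha)$ and $r'\in(0,r)$ with $\|y-Fx_0\|<\beta r'$. Ekeland's principle [7], applied to $\|y-F(\cdot)\|$ on $B(x_0,r')$, gives a point $x$ with $\|x-x_0\|<r'$ satisfying (3).

Let a unit functional $z$ norm $y-F(x+u)$. Then $\langle z,y-Fx\rangle\ge\|y-Fx\|-2C\|u\|$, so $z\in K$ if $u$ is small. Moreover,

$$\langle z,F(x+u)-Fx\rangle\le\|y-Fx\|-\|y-F(x+u)\|\le\beta\|u\|.\qquad∎$$

**Proof of Theorem 3, (i) $\Rightarrow$ (ii).** We compare a random walk with a copy in which a few steps are drawn again. A resampling of this kind is used by Ivanisvili, van Handel and Volberg [13] in their work on Enflo type.

Suppose that (2) fails. Take $x,\beta,e$ from Lemma 2, then $\theta$ from $(B_\alpha)$, and then $K$ and $\tau$ as in (4). Fix $\alpha'\in(\beta,\alpha)$ and $\delta\in(0,1)$ with $c=\alpha'-\beta-2C\delta>0$.

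We first observe the following. If $A\subset X$ is finite and $B(a,t)\subset U$ for all $a\in A$, then there is a finitely supported probability $\pi$ on $B_X$ such that

$$q_K\Big(\int(F(a+th)-Fa)\,d\pi(h)\Big)\ge\alpha't\quad\text{for every }a\in A. \tag{5}$$

Indeed, let $Q$ be the set of families $(\lambda_az_a)_{a\in A}$ with $z_a\in K$, $\lambda_a\ge0$, $\sum\lambda_a=1$. It is convex and weak\* compact. By $(B_\alpha)$, for each of its elements there is $h\in B_X$ with $\sum\lambda_a\langle z_a,F(a+th)-Fa\rangle\ge\alpha t$. The minimax theorem gives (5).

Let $\omega_j,\omega_j',\sigma_j$, $j\ge1$, be independent random variables, where $\omega_j,\omega_j'$ are uniform on $[0,1]$, and $\sigma_j\in\{0,1\}$ has mean $\delta$. By (i), the set $H=CB_Y$ is weakly precompact. Let Player I follow Lemma 1 with some $\eta<c\delta/2$.

Player II starts with $\xi_0=x$. Given $t_j$, he applies (5) with $t=t_j$ to the finite set of values of $\xi_{j-1}$. He takes a simple function $h_j:[0,1]\to B_X$ with distribution $\pi$ and puts

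$$\xi_j=\xi_{j-1}+t_jh_j(\omega_j),\qquad w_j=t_j^{-1}(F\xi_j-F\xi_{j-1}).$$

Let the play stop after $N$ rounds. Put $\tilde\omega_j=\omega_j'$ if $\sigma_j=1$ and $\tilde\omega_j=\omega_j$ otherwise, and let $\tilde\xi=x+\sum t_jh_j(\tilde\omega_j)$.

By (4) we can choose $z\in K$, as a function of the value of $\tilde\xi$, with $\langle z,F\tilde\xi-Fx\rangle\le\beta\tau$. Since $\mathbb E\|\tilde\xi-\xi_N\|\le2\delta\tau$, we get

$$\sum t_j\,\mathbb E\langle z,w_j\rangle=\mathbb E\langle z,F\xi_N-Fx\rangle\le(\beta+2C\delta)\tau .$$

On the other hand, neither $\sigma_jz$ nor $\xi_{j-1}$ depends on $\omega_j$. Integrating first in $\omega_j$ and using (5), we obtain $\mathbb E\,\sigma_j\langle z,w_j\rangle\ge\delta\alpha'$. Therefore

$$c\delta\tau\le\mathbb E\Big\langle z,\sum t_j(\sigma_j-\delta)w_j\Big\rangle\le\mathbb E\Big\|\sum t_j(\sigma_j-\delta)w_j\Big\| .$$

The sequence $(\sigma_j)$ is independent of $(w_j)$. By symmetrization for fixed values of the $w_j$ and the contraction principle, the right side is at most $2\,\mathbb E\|\sum t_j\varepsilon_jw_j\|\le2\eta\tau$. This contradicts the choice of $\eta$. ∎

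**3. Critical sets and the proof of Theorem 2.** Under $(A_\alpha)$ alone, (5) is not available. We shall instead cut the slice $K$ down to a functional for which no direction is good.

Fix a Lipschitz mapping $F:U\to Y$ and let $\beta>0$. A nonempty convex weak\* compact set $K\subset B_{Y^*}$ will be called *$\beta$-critical* if there are a random vector $\xi$ and $\rho>0$ such that $B(\xi,\rho)\subset U$ for all values of $\xi$ and

$$q_K\big(\mathbb EF(\xi+u)-\mathbb EF\xi\big)\le\beta\|u\|\quad\text{whenever }\|u\|\le\rho. \tag{6}$$

**Lemma 3.** Let $K$ be $\beta$-critical, let $\gamma>\beta$, and let $H\subset B_X$ be nonempty and weakly precompact. Then there are vectors $v_h\in D(h)$, $h\in H$, such that the set

$$K'=\{z\in K:\ \langle z,v_h\rangle\le\gamma\ \text{ for all }h\in H\}$$

is nonempty and $\gamma$-critical.

**Proof.** Assume that there are no such vectors. Let $\xi,\rho$ be as in (6) and fix $\beta'\in(\beta,\gamma)$.

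*Claim.* Let $t>0$ and let $\xi'$ be a random vector with $B(\xi',2t+\rho/2)\subset U$. Then there are $a\in X$ and a random vector $\zeta$ with values in $H\cup\{0\}$, independent of $\xi'$, such that

$$t\,\mathbb E\|\zeta\|+\|a\|\le t,\qquad q_K\big(\mathbb EF(\xi'+t\zeta+a)-\mathbb EF\xi'\big)\ge\beta't. \tag{7}$$

To prove it, put $G(u)=\mathbb EF(\xi'+u)$. Equip $\ell_1(H)\times X$ with the norm $t\|\lambda\|+\|a\|$ and consider the closed set

$$\Delta=\{(\lambda,a):\ \lambda\ge0,\ t\|\lambda\|+\|a\|\le t\}.$$

For $(\lambda,a)\in\Delta$, let $\zeta_\lambda$ be independent of $\xi'$ and take the value $h$ with probability $\lambda_h$, the remaining probability being placed at $0$. Put

$$G_\lambda(u)=\mathbb EF(\xi'+t\zeta_\lambda+u)=G(u)+\sum_h\lambda_h\big(G(u+th)-G(u)\big).$$

The function $\Psi(\lambda,a)=q_K(G_\lambda(a)-G(0))$ is bounded and continuous on $\Delta$, and $\Psi(0,0)=0$. Ekeland's principle gives $(\lambda,a)\in\Delta$ with $\Psi(\lambda,a)\ge\beta'(t\|\lambda\|+\|a\|)$ and

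$$\Psi(\lambda+\mu,a+u)-\Psi(\lambda,a)\le\beta'(t\|\mu\|+\|u\|)\quad\text{whenever }(\lambda+\mu,a+u)\in\Delta. \tag{8}$$

If $t\|\lambda\|+\|a\|=t$, then (7) holds with $\zeta=\zeta_\lambda$. We show that the other case cannot occur.

Suppose that $t\|\lambda\|+\|a\|<t$. Choose $m>0$ with $2Cm\le\gamma-\beta'$ and so small that (8) applies whenever $\mu\ge0$, $\|\mu\|\le m$ and $\|u\|\le m$. Put

$$v_h=t^{-1}\big(G(a+th)-G(a)\big)\in D(h),$$

and define $K'$ by these vectors. Fix $u$ with

$$\|u\|\le\rho':=\min\Big(m,\ \frac\rho2,\ \frac{tm(\gamma-\beta')}{\gamma+C}\Big),$$

and write $d=G_\lambda(a+u)-G_\lambda(a)$. For $\mu$ as above, the vector

$$G_{\lambda+\mu}(a+u)-G_\lambda(a)=d+\sum_h\mu_h\big(G(a+u+th)-G(a+u)\big)$$

differs from $d+t\sum\mu_hv_h$ by at most $2Cm\|u\|$. Hence (8) and the superadditivity of $q_K$ yield

$$q_K\Big(d+t\sum_h\mu_hv_h\Big)\le\beta't\|\mu\|+\gamma\|u\| .$$

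By the minimax theorem there is one $z\in K$ such that

$$\langle z,d\rangle+t\sum_h\mu_h\big(\langle z,v_h\rangle-\beta'\big)\le\gamma\|u\|\quad\text{for all }\mu\ge0,\ \|\mu\|\le m .$$

Taking $\mu=0$ gives $\langle z,d\rangle\le\gamma\|u\|$. Taking for $\mu$ the mass $m$ at $h$ gives

$$\langle z,v_h\rangle\le\beta'+\frac{(\gamma+C)\|u\|}{tm}\le\gamma .$$

Thus $z\in K'$ and $q_{K'}(d)\le\gamma\|u\|$. So $K'$ is $\gamma$-critical, as witnessed by $\xi'+t\zeta_\lambda+a$ and $\rho'$. This contradicts our assumption, and the claim is proved.

Now play the game of Lemma 1 for the set $H\cup\{0\}$, with $\tau=\rho/4$ and $2C\eta<\beta'-\beta$. Player II starts with $\xi_0=\xi$. Given $t_j$, he applies the claim to $\xi_{j-1}$ and $t_j$. He obtains $a_j$ and $\zeta_j$, which he takes independent of $\xi,\zeta_1,\dots,\zeta_{j-1}$. He answers $\zeta_j$ and puts $\xi_j=\xi_{j-1}+t_j\zeta_j+a_j$. The claim is applicable because

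$$B(\xi_{j-1},2t_j+\rho/2)\subset B(\xi,2\tau+\rho/2)\subset U .$$

At the end put $S=\sum(t_j\zeta_j+a_j)$ and $u=\mathbb ES$. Then $\|u\|\le\tau$ by (7), and $\mathbb E\|S-u\|\le2\eta\tau$ by symmetrization. Summing the second inequalities in (7), we get $q_K(\mathbb EF(\xi+S)-\mathbb EF\xi)\ge\beta'\tau$. Hence

$$q_K\big(\mathbb EF(\xi+u)-\mathbb EF\xi\big)\ge(\beta'-2C\eta)\tau>\beta\|u\|,$$

which contradicts (6). ∎

**Proof of Theorem 2.** Suppose that $F$ satisfies $(A_\alpha)$ but not (2). Take $\beta$ and $e$ from Lemma 2 and choose $\gamma$ and $\theta<1$ with $\beta<\gamma<\theta\alpha$. By (4), the set $K_0=S(e,\theta)$ is $\beta$-critical.

It suffices to find $z\in K_0$ with the following property:

$$\text{for a dense set of }h\in B_X\text{ there is }v\in D(h)\text{ with }\langle z,v\rangle\le\gamma. \tag{9}$$

Indeed, $\|z\|\ge\theta$, so $(A_\alpha)$ gives $h_0$ such that $z\ge\theta\alpha$ on $D(h_0)$. Then $z\ge\theta\alpha-C\|h-h_0\|$ on $D(h)$, which contradicts (9).

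Let $W$ be a weakly precompact set with dense linear span in $X$; if $X$ does not contain $\ell_1$, take $W=B_X$. The sets

$$H_n=B_X\cap\Big\{\sum_{i=1}^na_iw_i:\ |a_i|\le n,\ w_i\in W\Big\}$$

are weakly precompact, since by Rosenthal's theorem this means that every sequence has a weakly Cauchy subsequence. Their union is dense in $B_X$.

Choose $\beta<\gamma_1<\gamma_2<\dots<\gamma$. Applying Lemma 3 successively to $H_1,H_2,\dots$, we obtain $K_0\supset K_1\supset K_2\supset\dots$ with $K_n$ being $\gamma_n$-critical. By compactness there is $z\in\bigcap K_n$, and it satisfies (9). ∎

**Proof of Theorem 4 a).** We start as in the preceding proof and look again for $z\in K_0$ satisfying (9).

Let $Y_0$ be a countable dense subset of $Y$. Consider the intersections of $K_0$ with finitely many half-spaces $\{z:\langle z,y\rangle\le s\}$, where $y\in Y_0$ and $s$ is rational. Let $\mathcal P$ consist of those which are $\gamma'$-critical for some $\gamma'<\gamma$. This family is countable and contains $K_0$. For $h\in B_X$, let $\mathcal P_h$ consist of those $K\in\mathcal P$ for which some $v\in D(h)$ satisfies $\langle z,v\rangle\le\gamma$ for all $z\in K$.

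Every $K\in\mathcal P$ contains a member of $\mathcal P_h$. Indeed, Lemma 3 with $H=\{h\}$ gives $v\in D(h)$ and $\gamma'<\gamma$ such that $\{z\in K:\langle z,v\rangle\le\gamma'\}$ is $\gamma'$-critical. Put $\delta=(\gamma-\gamma')/3$. Choose $y\in Y_0$ with $\|y-v\|\le\delta$ and a rational $s\in[\gamma'+\delta,\gamma'+2\delta]$. The set $\{z\in K:\langle z,y\rangle\le s\}$ contains the previous one, so it is $\gamma'$-critical, and its elements satisfy $\langle z,v\rangle\le\gamma$.

Give $\mathcal P$ the discrete topology. The nonincreasing sequences form a nonempty closed subspace of the Polish space $\mathcal P^{\mathbb N}$. For each $h$, the sequences having a term in $\mathcal P_h$ form a dense open subset of it. Fewer than $\kappa_0$ dense open subsets of a nonempty Polish space have a common point (see [2]).

Letting $h$ run through a dense subset of $B_X$ of cardinality less than $\kappa_0$, we obtain a nonincreasing sequence meeting all the corresponding $\mathcal P_h$. Any $z$ in its intersection satisfies (9). ∎

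**Remark 1.** Theorem 2 contains [8, Theorem 2] in its original form, and the superreflexivity assumed there for mappings with closed graph is unnecessary. In that theorem $F$ is defined on a set containing $x_0$, its graph is closed, and $L(B_X)\supset(\alpha+\beta)B_Y$ for $L\in\mathcal M$. For each $x\in\operatorname{dom}F\cap U$ and $h\in X$ there are $\varepsilon\in(0,1]$ and $L\in\mathcal M$ with

$$\|F(x+\varepsilon h)-Fx-\varepsilon Lh\|\le\varepsilon\beta\|h\| .$$

Let $x\in\operatorname{dom}F\cap U$, $x+h\in U$, and let $V$ be the closure of $\mathcal Mh+\beta\|h\|B_Y$. Order the numbers $s\in[0,1]$ with $x+sh\in\operatorname{dom}F$ by declaring $s\preceq s'$ if $s\le s'$ and $F(x+s'h)-F(x+sh)\in(s'-s)V$. Chains have upper bounds because the graph is closed and $V$ is closed, convex and bounded. A maximal element above $0$ must equal $1$. Thus $F$ is defined on $U$ and $F(x+h)-Fx\in V$. So $F$ is Lipschitz, and $(A_\alpha)$ follows from [8, Lemma 2].

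**4. Counterexamples and the proofs of Theorems 3 and 4.** We shall add up curves, one for each coordinate of $\ell_1(\Gamma)$, whose velocities change from one dyadic scale to the next. A point of the unit ball has fewer than $2^n$ coordinates larger than $2^{-n}$ in absolute value, and this will be too few for the velocities at that scale to cancel. The idea is akin to the construction of pathological submeasures by Herer and Christensen [11].

Let $\mathcal J$ be the partition of $\mathbb R\setminus\{0\}$ into the intervals $\pm(\frac12,\infty)$, for which we put $n(J)=1$, and $\pm(2^{-n},2^{-n+1}]$, $n\ge2$, for which we put $n(J)=n$.

**Lemma 4.** Let $0\ne y_0\in Y$, let $v_{J,i}$ ($J\in\mathcal J$, $i\in\Lambda_J$) be a bounded family in $Y$, and let $\mathcal F\subset\prod_J\Lambda_J$. Assume the following.

a) If $(a_{J,i})$ is summable and, for each $J$, at most $2^{n(J)}$ of the numbers $a_{J,i}$ are nonzero and these have the same sign, then

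$$\operatorname{dist}\Big(\sum a_{J,i}v_{J,i},\ \mathbb Ry_0\Big)\ge2\sum|a_{J,i}| .$$

b) For each finite $\Phi\subset B_{Y^*}$ there is $f\in\mathcal F$ with $|\langle z,v_{J,f(J)}\rangle|\le\frac14$ for all $z\in\Phi$ and $J\in\mathcal J$.

Let $Y_0$ be dense in $B_Y$, let $\Gamma=Y_0\times\mathcal F$, and let $U$ be the open unit ball of $X=\ell_1(\Gamma)$. Then there is a Lipschitz $F:U\to Y$ which satisfies $(A_{1/2})$, $(B_{1/2})$, and (1) with $\alpha=\frac13$ and a convex bounded $\mathcal M$, while $F0=0$ and $F(U)\cap\mathbb Ry_0=\{0\}$.

**Proof.** Put $m_J(s)=\int_0^s\mathbf 1_J$. Then $\sum_J|m_J(s)|=|s|$. If $m_J(s)\neq0$, then $m_J(s)$ has the sign of the points of $J$, and $|s|>2^{-n(J)}$. For $\gamma=(g,f)\in\Gamma$ define

$$c_\gamma(s)=sg+\sum_Jm_J(s)\,v_{J,f(J)},\qquad V_\gamma=g+\overline{\operatorname{conv}}\,\{v_{J,f(J)}:J\in\mathcal J\},$$

and put $Fx=\sum_\gamma c_\gamma(x_\gamma)$.

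Let $e_\gamma$ be the unit vectors of $X$ and let $\mathcal M=\{L:Le_\gamma\in V_\gamma\text{ for all }\gamma\}$. This set is convex and bounded. All difference quotients of $c_\gamma$ lie in $V_\gamma$. Hence $Fx-Fx'\in\mathcal M(x-x')$ and $D(e_\gamma)\subset V_\gamma$.

Let $e\in Y$ be a unit vector and let $\Phi\subset S(e,\frac78)$ be finite. Take $g\in Y_0$ with $\|g-e\|\le\frac18$ and take $f$ from b). Then every $z\in\Phi$ is at least $\frac34-\frac14$ on $V_{(g,f)}$. This proves $(B_{1/2})$.

Every unit functional belongs to such a slice, so $(A_{1/2})$ holds too, and $\|L^*y^*\|\ge\frac12\|y^*\|$ for all $L\in\mathcal M$. Consequently $L(B_X)\supset\frac13B_Y$.

Finally, for $x\in U$ write

$$Fx=\sum_{\gamma=(g,f)}x_\gamma g+\sum_{J,i}a_{J,i}v_{J,i},\qquad a_{J,i}=\sum_{\gamma=(g,f),\ f(J)=i}m_J(x_\gamma).$$

Fewer than $2^{n(J)}$ indices $\gamma$ contribute to a given $J$, and their contributions have the same sign. Thus a) applies and $\sum|a_{J,i}|=\|x\|$. It follows that $\operatorname{dist}(Fx,\mathbb Ry_0)\ge2\|x\|-\|x\|=\|x\|$. ∎

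**End of the proof of Theorem 3.** Let $Y$ contain $\ell_1$. Choose a bounded family of nonzero vectors $y_0$ and $e_{J,k}$ ($J\in\mathcal J$, $k\in\mathbb N$) such that

$$\Big\|by_0+\sum b_{J,k}e_{J,k}\Big\|\ge2\sum|b_{J,k}|$$

for all summable coefficients. Let $\Lambda_J$ be the countable set of pairs $i=(k,I)$, where $k\in\mathbb N$ and $I\subset\mathbb N$ has $2^{n(J)+1}$ elements. Put

$$v_{J,i}=e_{J,k}-\frac1{|I|}\sum_{l\in I}e_{J,l},\qquad\mathcal F=\prod_J\Lambda_J .$$

To check a), fix $J$ and consider a combination of at most $2^{n(J)}$ vectors $v_{J,i}$ with positive coefficients of sum $a$. Write it as $\sum_kb_ke_{J,k}$, and let $T$ be the set of first components of the pairs used. Since $|T|\le|I|/2$, we have $\sum_{k\in T}b_k\ge a/2$. As $\sum_kb_k=0$, it follows that $\sum_k|b_k|\ge a$. Negative coefficients are treated by changing the sign, and summation over $J$ gives a).

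To check b), note that for each $J$ the sequence $\big((\langle z,e_{J,k}\rangle)_{z\in\Phi}\big)_k$ has a cluster point in $\mathbb R^\Phi$. So there is an infinite set of indices on which each $z\in\Phi$ varies by at most $\frac14$. Choose $k$ and $I$ within this set.

Since $|\mathcal F|=2^{\aleph_0}$, Lemma 4 gives the required mapping. ∎

**Proof of Theorem 4 b), c).** For an infinite set $\Lambda$, let $Z$ be the $\ell_1$-sum of a line $\mathbb Ry_0$ and the spaces $\ell_{1+1/n(J)}(\Lambda)$, $J\in\mathcal J$. Put $\Lambda_J=\Lambda$, and let $v_{J,i}$ be four times the $i$-th unit vector of the $J$-th summand. Let $Y$ contain $Z$ isometrically.

For vectors with at most $2^n$ nonzero coordinates, Hölder's inequality gives $\|a\|_1\le2\|a\|_{1+1/n}$. So condition a) of Lemma 4 holds. The exponent conjugate to $1+1/n$ is $n+1$. Hence, for a finite $\Phi\subset B_{Y^*}$, the set

$$T_J=\{i\in\Lambda:\ |\langle z,v_{J,i}\rangle|>\tfrac14\text{ for some }z\in\Phi\}$$

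has at most $|\Phi|\,16^{n(J)+1}$ elements. Condition b) asks for $f\in\mathcal F$ with $f(J)\notin T_J$ for all $J$.

If $|\Lambda|=\aleph_1$, the constant functions suffice, because $\bigcup_JT_J$ is countable. With $Y=Z$ this proves c).

Now let $\Lambda=\mathbb N$ and $Y=C[0,1]$, which contains $Z$ isometrically. By a theorem of Miller and Bartoszyński [2, Theorem 2.4.1], there is a set $\mathcal E\subset\mathbb N^{\mathbb N}$ of cardinality $\kappa_0$ such that every $\psi\in\mathbb N^{\mathbb N}$ differs from some $\varphi\in\mathcal E$ at all but finitely many places. After closing $\mathcal E$ under finite modifications, we may require them to differ at all places.

For each $m\ge1$, split $\mathbb N$ into sets $P_J$ with $|P_J|=m\,16^{n(J)+1}$, and identify $\Lambda_J$ with the countable set $\mathbb N^{P_J}$. Under this identification put $\mathcal F_m=\{(\varphi|_{P_J})_J:\varphi\in\mathcal E\}$.

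If $|\Phi|\le m$, we can write $T_J\subset\{s_k:k\in P_J\}$ with $s_k\in\mathbb N^{P_J}$. Define $\psi(k)=s_k(k)$ and take $\varphi\in\mathcal E$ everywhere different from $\psi$. Then $\varphi|_{P_J}\notin T_J$ for every $J$. Thus $\mathcal F=\bigcup_m\mathcal F_m$ satisfies condition b), and $|\mathcal F|\le\kappa_0$.

Lemma 4 gives a counterexample on $\ell_1(\Gamma)$ with $|\Gamma|\le\kappa_0$. Composing it with a coordinate projection, we get one on $\ell_1(\kappa)$ for every $\kappa\ge\kappa_0$. Together with Theorem 4 a), this proves b). ∎

**Remark 2.** If $Y$ is an Asplund space, then $(X,Y)$ has the interior mapping property for every $X$. This belongs to the classical smooth theory (compare [4], [12]); we include a short argument.

Suppose that (2) fails, let (3) hold for $\|u\|\le\rho$, and let $\beta<\gamma<\alpha$. The function

$$m(w)=\inf_{\|u\|\le\rho}\big(\|y+w-F(x+u)\|+\gamma\|u\|\big)$$

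is $1$-Lipschitz on $Y$, $m(0)=\|y-Fx\|$, and $m(-se)\le m(0)-s$ for small $s>0$. By Preiss [17], Lipschitz functions on Asplund spaces obey the mean value estimate in terms of their Fréchet derivatives. So there are points $w$ arbitrarily close to $0$ at which $m$ has a Fréchet derivative $z$ with $\alpha\|z\|>\gamma$.

Take $h$ for $z/\|z\|$ from $(A_\alpha)$, and let $u$ attain $m(w)$ up to $t^2$. By (3), $(\gamma-\beta)\|u\|\le2\|w\|+t^2$, so $\|u\|+t\le\rho$ if $w$ and $t>0$ are small. For $d=F(x+u+th)-F(x+u)$ we obtain

$$\alpha\|z\|t+o(t)\le m(w+d)-m(w)\le\gamma t+t^2,$$

a contradiction.

A Banach lattice is Asplund exactly when it does not contain $\ell_1$ (Lotz; see [6, p. 95]). Hence, by Theorem 3, *for a Banach lattice $Y$, all pairs $(X,Y)$ have the interior mapping property if and only if $Y$ does not contain $\ell_1$.*

**Remark 3.** We do not know whether $(B_\alpha)$ can be replaced by $(A_\alpha)$ in Theorem 3 for every Banach space $Y$. In a counterexample, $Y$ would be a non-Asplund space not containing $\ell_1$, and $X$ would not be generated by a weakly precompact set.
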